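# The Generalized Hebbian Algorithm on Dependent and Deterministic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Sanger's convergence theorem for the Generalized Hebbian Algorithm is extended to individual input sequences. Suppose that the input correlations over late windows of training become proportional to a matrix Q whose rank is at least the number of outputs, and that the effective gains vanish but have an infinite sum. It is proven that from almost every initial matrix the weights either diverge or approach the set of ordered leading eigenvectors of Q. Explicit bounds on the gains and the initial weights exclude divergence. For nonsingular Q, the window condition is necessary if learning is to succeed under every invertible linear recoding of the input. Among nonincreasing, vanishing gains with infinite sum, those which serve for all bounded ergodic inputs are exactly the O(1/t) gains, and those which serve for all bounded independent, identically distributed inputs are exactly the o(1/log t) gains. For bounded inputs, separated eigenvalues, and small gains and fluctuations, a finite-time bound is also proven. It is logarithmic in the number of inputs. It is exponential in the number of outputs if they start together, and linear if they start in turn.*

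**Keywords**—Hebbian learning, Principal components, Stochastic approximation, Ergodic inputs, Unstable equilibria, Training time.

## INTRODUCTION

The Generalized Hebbian Algorithm (GHA) of Sanger (1989) trains a linear layer by local operations to extract the leading eigenvectors of the input correlation matrix. Sanger's main theorem states that, for white input and random initial weights, it does so with probability one.

Three difficulties remain with this theorem. First, real training sequences are seldom white. Sanger's own coding experiment scans one image in a fixed order at a constant gain. Second, the proof needs the weights to stay bounded, and obtains this from hard-limiting and an unproved estimate. Third, the proof takes the desired solution to attract every matrix under the averaged differential equation. But zero is also an equilibrium, as is every wrong selection of eigenvectors, and one must show that the discrete algorithm avoids them.

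The classical way to avoid such equilibria is to rely on fresh noise in the input. This is not available for a deterministic sequence, so we fix the whole training sequence and use only the randomness of the initial weights. Each row of the weight matrix is unaffected by the rows after it, and we can therefore vary one row at a time. We show that on each line in a suitable direction, at most one value of that row remains trapped.

This gives a convergence theorem for every sequence with the right window averages, including stationary ergodic inputs of finite variance under a suitable gain. Repeated positive eigenvalues are allowed, and the weights are never projected or normalized. We then show in what sense the conditions are the best possible, bound the training time when the eigenvalues are separated, compare with earlier results, and give two examples.

## 1. GENERALIZED HEBBIAN ALGORITHM

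Let the inputs be $x(t)\in\mathbb R^N$, the gains $\gamma(t)>0$, the weights an $M\times N$ matrix $C(t)$ with $M\le N$, and the outputs $y=Cx$. We often omit $t$, and mark values at time $t+1$ by $+$. The algorithm is

$$C^+=C+\gamma\left(yx^T-\mathrm{LT}[yy^T]\,C\right),\tag{1}$$

where LT deletes the entries above the diagonal. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

Let $Q\neq0$ be positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $e_1,\dots,e_N$. The correct solutions for $i$ outputs form the set

$$\mathcal T_i=\{T\in\mathbb R^{i\times N}:\ TT^T=I,\ \ TQ=\mathrm{diag}(\lambda_1,\dots,\lambda_i)\,T\}.$$

A trajectory *approaches* $\mathcal T_i$ if its distance from $\mathcal T_i$ tends to zero.

The *energy* of a window $u\le t<v$ is the sum of $\gamma|x|^2$ over it. We call a training sequence *balanced for* $Q$ if

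$$\gamma(t)|x(t)|^2\to0,\qquad \sum_t\gamma(t)|x(t)|^2=\infty,\tag{2}$$

and if, uniformly over windows of energy at most 1,

$$\sum_{u\le t<v}\gamma\left(xx^T-|x|^2\frac{Q}{\operatorname{tr}Q}\right)\to0\qquad\text{as }u\to\infty.\tag{3}$$

Equivalently, the window sums of $\gamma xx^T$ come within $o(1)$ of multiples of $Q$. By splitting windows, the energy bound 1 can be replaced by any positive constant. This is a scale-free form of the condition of Kushner and Clark (1978).

**Theorem 1:** *Let the training sequence be balanced for $Q$, and let $\lambda_M>0$. For Lebesgue almost every $C(0)$, either $\|C(t)\|\to\infty$ or $C(t)$ approaches $\mathcal T_M$. If $\|C(0)\|^2\le2$ and $\gamma(t)|x(t)|^2\le2/M$ for all $t$, then $\|C(t)\|^2\le2$ for all $t$, so the first alternative does not occur.*

If $\lambda_1,\dots,\lambda_M$ are simple, then $\mathcal T_M$ is finite. The steps of a bounded trajectory tend to zero, so the second alternative then means that $C(t)$ converges to a matrix with rows $\pm e_1,\dots,\pm e_M$.

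Neither exception can be removed. A zero row stays zero. Also, for $N=M=1$, $x=1$ and $\gamma=1/(t+1)$, any initial weight of magnitude at least 2 diverges.

**Corollary:** *Let $x(t)$ be stationary and ergodic, with $E|x|^2<\infty$, $Q=E[xx^T]$ and $\lambda_M>0$. Let*

$$\gamma(t)=\min\left\{\frac1{t+1},\ \frac{2}{M|x(t)|^2}\right\}.$$

*Let $C(0)$ be independent of the input, with a density supported on $\|C\|^2\le2$. Then $C(t)$ approaches $\mathcal T_M$ with probability 1.*

The corollary is proven in section 3.2. It needs no mixing rate and no moment beyond the one which defines $Q$.

## 2. PROOF OF THEOREM 1

### 2.1. Bounded Weights

**Lemma 1:** *If $\rho\ge2$, $\|C\|^2\le\rho$ and $M\gamma|x|^2\le\rho/(\rho-1)^2$, then $\|C^+\|^2\le\rho$.*

*Proof.* For a unit vector $a\in\mathbb R^M$ put

$$s_k=\sum_{j\ge k}a_jy_j,\qquad s=s_1,\qquad V=\sum_ka_k^2y_k^2,\qquad b_k=a_k-\gamma y_ks_k.$$

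Then $(C^+)^Ta=C^Tb+\gamma sx$ and $2\sum_ka_ky_ks_k=s^2+V$. Hence

$$\begin{aligned}|(C^+)^Ta|^2&\le\rho|b|^2+2\gamma s\,y^Tb+\gamma^2s^2|x|^2\\&=\rho-\gamma(\rho-2)s^2-\gamma\rho V+\gamma^2\Big[\sum_k\frac{y_k^2}{\rho}(\rho s_k-s)^2+\Big(|x|^2-\frac{|y|^2}{\rho}\Big)s^2\Big].\end{aligned}$$

Both $|\rho s_k-s|$ and $|s|$ are at most $(\rho-1)\sum_j|a_jy_j|\le(\rho-1)\sqrt{MV}$. Since $|y|^2\le\rho|x|^2$, the bracket is at most $(\rho-1)^2MV|x|^2\le\rho V/\gamma$. ∎

The case $\rho=2$ gives the last assertion of the theorem. Lemma 1 and (2) also show that a trajectory whose norm does not tend to infinity is bounded. It remains to study bounded trajectories.

### 2.2. Removing the Fluctuations

Define $h(C,H)=CH-\mathrm{LT}[CHC^T]C$, so that (1) reads $C^+=C+h(C,\gamma xx^T)$. We may discard the steps with $x=0$ and replace $(x,\gamma,Q)$ by $(x/|x|,\ \gamma|x|^2,\ Q/\operatorname{tr}Q)$. Then $\gamma\to0$, the *clock* $\tau(t)=\sum_{s<t}\gamma(s)$ tends to infinity, and (3) becomes

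$$\sum_{u\le t<v}\gamma\,(xx^T-Q)\to0\quad\text{as }u\to\infty,\text{ uniformly for }\tau(v)-\tau(u)\le1.\tag{4}$$

All durations below are measured on this clock. Define

$$S(0)=0,\qquad S^+=(1-\gamma)S+\gamma(xx^T-Q),\qquad\varepsilon=\gamma+|S|.\tag{5}$$

Thus $S$ is the error of a running estimate of $Q$.

Let $R(v)$ denote the sum in (4). Then $(S-R)^+=(1-\gamma)(S-R)-\gamma R$, so for large $u$,

$$|S(v)|\le e^{-(\tau(v)-\tau(u))}|S(u)|+2\max_{u\le t\le v}|R(t)|.$$

Applying this to consecutive windows of duration between $1/2$ and 1 gives $\varepsilon(t)\to0$.

Lemmas 2 and 3 do not use balance. They assume that $|x|\le1$ and $\operatorname{tr}Q\le1$, and that the trajectories satisfy $\|C\|^2\le\rho$ at the times considered, for some $\rho\ge2$. The constants $K$, which may change from line to line, and those in $O(\cdot)$ depend only on $\rho$. In particular they do not depend on $M$ or $N$.

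Put $f(C)=h(C,Q)$ and introduce the corrected weights

$$Z=C-h(C,S).$$

For a second trajectory $\tilde C$ with the same training sequence, put $D=Z-\tilde Z$.

**Lemma 2:** *If $\varepsilon$ is below a constant depending only on $\rho$, then $|Z-C|=O(\varepsilon)$, $|D-(C-\tilde C)|=O(\varepsilon|C-\tilde C|)$, and*

$$Z^+=Z+\gamma\,[f(Z)+O(\varepsilon)],\tag{6}$$

$$D^+=D+\gamma\,[f(Z)-f(\tilde Z)+O(\varepsilon|D|)].\tag{7}$$

*Proof.* LT does not increase the Frobenius norm. So on $\|C\|\le2\sqrt\rho$, the map $h(\cdot,H)$ and its first two derivatives are bounded by $K|H|$. This gives the first two claims.

By (5), $\gamma xx^T=\gamma Q+\gamma S+S^+-S$. Since $h$ is linear in its second argument,

$$Z^+-Z-\gamma f(Z)=\gamma[f(C)-f(Z)]+\gamma h(C,S)+[h(C,S^+)-h(C^+,S^+)].$$

Regard the right side as a function of $C$ on the convex set $\|C\|^2\le\rho$. In the $C^1$ norm, the maps $C\mapsto Z$ and $C\mapsto C^+$ differ from the identity by $O(\varepsilon)$ and $O(\gamma)$ respectively. Also $|S^+|\le2\varepsilon$. Each of the three terms, and its first derivative, is therefore $O(\gamma\varepsilon)$. This gives (6), and the mean value inequality gives (7). ∎

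We always take $\varepsilon$ small enough that $\|Z\|^2\le4\rho$ and $|C-\tilde C|\le2|D|$.

### 2.3. A Single Output

The first $i$ rows of $C^+$ and of $Z$ depend only on the first $i$ rows of $C$. Fix the trajectory of the first $i-1$ rows, and call their corrected weights $Z_-$. Let $z^T$ be row $i$ of $Z$. Put $\lambda=\lambda_i>0$, and choose $0<\Delta\le\lambda$ so that $Q$ has no eigenvalue in $(\lambda-\Delta,\lambda)$.

Suppose that there are $T(t)\in\mathcal T_{i-1}$ such that, for all $t\ge t_0$,

$$\varepsilon\le\eta,\qquad|Z_--T|\le\eta,\qquad|T^+-T|\le\eta\gamma.\tag{8}$$

For $i=1$ we take $T^TT=0$, and only the first inequality is required.

Let $\Pi$ be the spectral projector of $Q$ for the eigenvalues at least $\lambda$, and put

$$F=\Pi-T^TT,\qquad A=(I-T^TT)Q.$$

The matrices $F$, $A$ and $Q$ are symmetric and commute. The matrix $F$ is a nonzero orthogonal projector, with $AF=QF=\lambda F$ and $\|F^+-F\|\le2\eta\gamma$. On the kernel of $F$, the spectrum of $A$ lies in $[0,\lambda-\Delta]$. Appending to $T$ any unit vector in the range of $F$ gives an element of $\mathcal T_i$.

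Write $\mu=z^TQz$. Applying (7) with a comparison trajectory whose row $i$ is zero gives

$$z^+=z+\gamma\,[Az-\mu z+O(\eta|z|)].\tag{9}$$

For two trajectories of row $i$, put $d=z-\tilde z$, $\bar z=(z+\tilde z)/2$, $\bar\mu=(\mu+\tilde\mu)/2$ and $\sigma=\bar z^TQd$. Since $\mu z-\tilde\mu\tilde z=\bar\mu d+2\sigma\bar z$, equation (7) also gives

$$d^+=d+\gamma\,[Ad-\bar\mu d-2\sigma\bar z+O(\eta|d|)].\tag{10}$$

**Lemma 3:** *There are positive constants $\kappa_1,\kappa_2,K_1$, depending only on $\rho$, with the following property. Assume (8) with $0<\eta\le\kappa_2\Delta^5$, and put $\theta=\kappa_1\Delta^2$ and $W=K_1\Delta^{-1}\log(1/\eta)$.*

*(a) If $|F(u)z(u)|>\theta$ for some $u\ge t_0$, then the first $i$ rows of $Z(t)$ are within $O(\sqrt{\eta/\Delta})$ of $\mathcal T_i$ whenever $\tau(t)\ge\tau(u)+W$.*

*(b) Let $\tau(t_1)\ge\tau(t_0)+W$ and $t_2\ge t_1$. Suppose that $|Fz|\le\theta$ and $|F\tilde z|\le\theta$ throughout $[t_0,t_2]$, and that $d(t_1)$ is in the range of $F(t_1)$. Then*

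$$|d(t_1)|\le e^{-\Delta(\tau(t_2)-\tau(t_1))/8}.$$

*Proof.* We choose $\kappa_1$ small, then $\kappa_2$ small, and then $K_1$ large.

*(a)* By (9), $z$ stays nonzero after time $u$. Put

$$m=|z|^{-2},\qquad\alpha=m|Fz|^2,\qquad r_A=m\,z^TAz,\qquad r_Q=m\,z^TQz.$$

Both $r_A$ and $r_Q$ lie in $[0,1]$, and $r_A\le\lambda-\Delta(1-\alpha)$. From (9),

$$\alpha^+=\alpha+\gamma[2\alpha(\lambda-r_A)+O(\eta)]\ \ge\ \alpha+\gamma[2\Delta\alpha(1-\alpha)-K\eta],$$

$$m^+=m-2\gamma(r_Am-r_Q)+O(\gamma\eta m).$$

Initially $\alpha\ge\alpha_0=\theta^2/(4\rho)$, and we choose $\kappa_2$ so that $K\eta\le\Delta\alpha_0/2$ and $\eta\le\alpha_0$. While $\alpha_0\le\alpha\le1/2$, we have $\alpha^+\ge(1+\gamma\Delta/2)\alpha$. Once $\alpha\ge1/2$,

$$1-\alpha^+\le(1-\gamma\Delta)(1-\alpha)+K\gamma\eta,$$

which also keeps $\alpha\ge1/2$. So after a duration $O(\Delta^{-1}\log(1/\eta))$ we have $1-\alpha=O(\eta/\Delta)$ permanently.

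During that period $m^+\le(1+K\gamma\eta)m+2\gamma$. Since $m(u)\le1/\eta$ and $\eta\Delta^{-1}\log(1/\eta)=O(1)$, the period ends with $m=O(1/\eta)$. Afterwards $r_A$ and $r_Q$ equal $\lambda+O(\eta/\Delta)$. Using $m\le1+|m-1|$ and $K\eta/\Delta\le\Delta\le\lambda$, we get

$$|m^+-1|\le(1-\gamma\Delta)|m-1|+K\gamma\eta/\Delta.$$

A further duration $2\Delta^{-1}\log(1/\eta)$ gives $|m-1|=O(\eta/\Delta^2)$. From then on the distance from $z$ to $Fz/|Fz|$ is $O(\sqrt{\eta/\Delta}+\eta/\Delta^2)=O(\sqrt{\eta/\Delta})$. This proves (a).

*(b)* We first show that a trapped output has variance well below $\lambda$. If $|Fz|\le\theta$, then $z^TQAz\le(\lambda-\Delta)\mu+\theta^2$. By (9), the quantity $\xi=\mu-\lambda+\Delta$ satisfies

$$\xi^+\le\xi+\gamma[-2\mu\xi+2\theta^2+K\eta]\le\xi+\gamma[-2\mu\xi+\Delta^2/16].$$

If $\xi\ge\Delta/4$, then $\mu\ge\xi$ gives $\xi^+\le(1-\gamma\Delta/4)\xi$. If $\xi<\Delta/4$, then $\xi^+\le\Delta/4+K\gamma\le\Delta/2$. Since $\xi(t_0)\le4\rho$, both trajectories have $\xi\le\Delta/2$ on $[t_1,t_2]$. Thus $\bar\mu\le\lambda-\Delta/2$ there.

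We next measure $d$ in a metric in which the term $-2\sigma\bar z$ of (10) is nearly dissipative. With $\nu=\Delta/(4\rho)$ and $d_\perp=(I-F)d$, put

$$a=|Fd|^2,\qquad b=d_\perp^T(Q+\nu I)d_\perp.$$

We have $|\bar z^TFd|\le\theta|d|$, $\sigma=O(|d|)$ and $\bar z^TQd_\perp=\sigma-\lambda\bar z^TFd$. So (10) yields

$$a^+\ge a+\gamma\left[2(\lambda-\bar\mu)a-K(\theta+\eta)|d|^2\right],$$

$$b^+\le b+\gamma\left[2(\lambda-\Delta-\bar\mu)b-4\sigma^2-4\nu\sigma\,\bar z^Td_\perp+K(\theta+\eta)|d|^2\right].$$

Completing the square,

$$-4\sigma^2-4\nu\sigma\,\bar z^Td_\perp\le\nu^2(\bar z^Td_\perp)^2\le4\rho\nu^2|d_\perp|^2\le\Delta b.$$

Subtraction now gives

$$(a-b)^+\ge(a-b)+\gamma\left[\Big(2\lambda-2\bar\mu-\frac\Delta2\Big)(a-b)+\frac\Delta2(a+b)-K(\theta+\eta)|d|^2\right].$$

Since $a+b\ge\nu|d|^2$, the last two terms have a nonnegative sum when $\kappa_1$ and $\kappa_2$ are small. Hence $(a-b)^+\ge(1+\gamma\Delta/2)(a-b)$ whenever $a\ge b$.

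At $t_1$ we have $a-b=|d(t_1)|^2$, and at $t_2$ we have $a-b\le4\theta^2\le1$. The inequality $1+\gamma\Delta/2\ge e^{\gamma\Delta/4}$ finishes the proof. ∎

### 2.4. Induction on the Outputs

We claim that for almost every initial value of the first $i$ rows, those rows approach $\mathcal T_i$ if they stay bounded. The exceptional set is Borel. By induction and Fubini's theorem, we may fix a trajectory of the first $i-1$ rows which approaches $\mathcal T_{i-1}$, and show that the exceptional initial values of row $i$ form a null set. We may also fix an integer $\rho\ge2$ and consider only trajectories whose first $i$ rows always have squared operator norm at most $\rho$.

The set $\mathcal T_{i-1}$ is a product of Stiefel manifolds, one for each eigenspace involved. It is compact and smooth, so the nearest-point map onto it is Lipschitz in a neighborhood. For large $t$, let $T(t)$ be the point nearest to $Z_-(t)$. Since $f$ vanishes on $\mathcal T_{i-1}$, equation (6) gives $|Z_-^+-Z_-|=o(\gamma)$, and so $|T^+-T|=o(\gamma)$. Thus for every $\eta>0$, condition (8) holds from some time on, with this same sequence $T(t)$.

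Suppose that $|Fz|>\theta$ infinitely often. Then Lemma 3(a) applies with arbitrarily small $\eta$, and the first $i$ rows approach $\mathcal T_i$.

Otherwise $|Fz|\le\theta$ from some time $t_0$ on, and we may take $t_0$ so large that (8) holds with $\eta=\kappa_2\Delta^5$. Fix $t_0$, and fix $t_1$ as in Lemma 3(b). The values $z(t_1)$ of all such trajectories form a compact set. Letting $t_2\to\infty$ shows that this set has at most one point on each line parallel to a fixed nonzero vector in the range of $F(t_1)$. It is therefore null. By Lemma 2, row $i$ of $C(t_1)$ is a Lipschitz function of $z(t_1)$, so its possible values also form a null set.

We must carry this back to time zero, through steps at which the gain may be large. With $g=x-\sum_{k<i}y_kc_k$, where $c_k^T$ is row $k$, one step acts on row $i$ by

$$c\mapsto c+\gamma(x^Tc)\left(g-(x^Tc)c\right).$$

Its Jacobian determinant is

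$$\left(1-\gamma(x^Tc)^2\right)^{N-1}\left(1+\gamma x^Tg-3\gamma(x^Tc)^2\right),$$

which is a nonzero polynomial in $c$. The map is thus a local diffeomorphism outside a closed null set, and preimages of null sets are null. A countable union over $t_0$ and $\rho$ completes the induction, and proves Theorem 1. ∎

## 3. OPTIMALITY

We now ask whether a weaker condition on the input or on the gains would suffice. Both answers come from the following observation.

**Lemma 4:** *Suppose that $\gamma|x|^2\to0$, that $\lambda_1>\lambda_2$, and that some trajectory approaches $\mathcal T_M$. Then for each $e\perp e_1$, the sums of $\gamma(e_1^Tx)(e^Tx)$ over late windows of bounded energy tend uniformly to zero.*

*Proof.* The steps tend to zero, so the first row $c$ converges to $e_1$ or to $-e_1$. By (1), with that fixed sign,

$$e^T(c^+-c)=\pm\gamma(e_1^Tx)(e^Tx)+o(\gamma|x|^2).$$

Sum over the window and use $e^Tc\to0$. ∎

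### 3.1. The Input

**Theorem 2:** *Assume (2), let $Q$ be positive definite, and fix $M$. The training sequence is balanced for $Q$ if and only if, for every invertible matrix $G$, the algorithm with inputs $Gx(t)$ has a trajectory approaching the set $\mathcal T_M$ of $GQG^T$.*

*Proof.* Suppose that $x$ is balanced for $Q$. Then $Gx$ is balanced for $GQG^T$, because energies change only by bounded factors. Choose a time $u$ from which $\gamma|Gx|^2\le2/M$. The matrix $C(u)$ is continuous in $C(0)$ and vanishes with it. So by Lemma 1 all sufficiently small $C(0)$ give bounded trajectories, and Theorem 1 applies to almost all of them.

For the converse we may assume $N\ge2$. Let $o_1,o_2$ be orthonormal, and let $O$ be an orthogonal matrix with these as its first two rows. Take $G=\mathrm{diag}(N,N-1,\dots,1)\,OQ^{-1/2}$, so that $GQG^T$ is diagonal with decreasing entries. Let $H$ be the sum of $\gamma Q^{-1/2}xx^TQ^{-1/2}$ over a late window of energy at most 1. Lemma 4 gives $o_1^THo_2\to0$ uniformly.

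Taking pairs of coordinate vectors shows that the off-diagonal entries of $H$ tend to zero. Taking their normalized sums and differences shows the same for differences of diagonal entries. So $H$ is within $o(1)$ of a multiple of $I$, which is (3). ∎

### 3.2. The Gains

**Theorem 3:** *Let $N\ge2$, and let $\gamma(t)$ be deterministic and nonincreasing, with $\gamma(t)\to0$ and $\sum\gamma(t)=\infty$.*

*(a) If $t\gamma(t)$ is bounded, then every input whose sample correlation matrix converges to some $Q\ne0$ is balanced for $Q$. If $t\gamma(t)$ is unbounded, there is a bounded stationary ergodic input, whose correlation matrix has distinct positive eigenvalues, for which with probability 1 no trajectory approaches $\mathcal T_M$.*

*(b) Let the inputs be bounded, independent and identically distributed, with $Q=E[xx^T]\neq0$. If $\gamma(t)\log t\to0$, they are balanced for $Q$ with probability 1. Suppose instead that $\gamma(t)\log t\not\to0$, that $\lambda_1>\lambda_2$, and that with positive probability $x$ is neither parallel nor orthogonal to $e_1$. Then with probability 1 no trajectory approaches $\mathcal T_M$.*

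*Proof of sufficiency.* It is enough to verify (4) for the original, unnormalized sequence. Indeed, windows of one step then give $\gamma|x|^2\to0$. Taking traces shows that every late window of duration between $1/2$ and 1 has energy at least $\operatorname{tr}Q/4$. This gives (2), and shows that late windows of energy at most 1 have bounded duration, so (3) follows.

For (a), let $B(t)=\sum_{s<t}(xx^T-Q)$. Given $\beta>0$, take $u$ so large that $|B(t)|\le\beta t$ for $t\ge u$. The sum in (4) equals

$$\gamma(v-1)B(v)-\gamma(u)B(u)+\sum_{u<t<v}\big(\gamma(t-1)-\gamma(t)\big)B(t).$$

Its norm is at most $\beta\,[2u\gamma(u)+\tau(v)-\tau(u)]$, which proves (4).

For (b), consider the block of times with $n\le\tau(t)<n+1$. There $t\ge n/\gamma(0)$, so the sum of $\gamma^2$ over the block is $o(1/\log n)$. Apply the maximal form of Hoeffding's inequality to each entry. For fixed $\beta>0$ and large $n$, the probability that some partial sum in the block has norm above $\beta$ is at most $n^{-2}$. A window of duration at most 1 meets at most two blocks, so the Borel–Cantelli lemma gives (4).

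*Proof of necessity.* Fix $e\perp e_1$ and $\beta>0$, and call a window a *run* if $(e_1^Tx)(e^Tx)\ge\beta$ throughout it. It suffices to find arbitrarily late runs with durations bounded below. After shortening them to bounded duration, we see that they violate the conclusion of Lemma 4.

For (b), choose $e$ and $\beta$ so that one input satisfies this inequality with probability $p>0$. Choose $c>0$ so that $\ell=\lfloor c\log t\rfloor$ satisfies $p^\ell\ge t^{-1/2}$. For large $t$, the interval $[t/2,t)$ contains at least $t/(4\ell)$ disjoint windows of $\ell$ steps. The probability that none is a run is at most $\exp(-\sqrt t/(4\ell))$, which is summable. So with probability 1, for all large $t$ this interval contains a run of duration at least $\ell\gamma(t)$. These durations are bounded below along a subsequence.

For (a), begin with a bounded, independent, identically distributed sequence indexed by all integers, whose correlation matrix $Q_0$ has distinct positive eigenvalues. Let $w$ be the sum of its first two unit eigenvectors. Given $0<p\le1/4$, choose times $t_k\ge8$, for $k\ge1$, with

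$$t_{k+1}\ge4t_k,\qquad\gamma(t_k)\le1,\qquad t_k\gamma(t_k)\ge2^k/p.$$

Put $\ell_k=\lceil1/\gamma(t_k)\rceil\le2^{1-k}pt_k$. Independently at each integer $s$, draw a length $\ell(s)$ by selecting $\ell_k$ with probability $1/t_k$, and 0 with the remaining probability. Overwrite the input by $w$ on every interval $[s,s+\ell(s))$.

The result is a stationary function of an independent, identically distributed sequence, so it is ergodic. A given time is overwritten with probability $p'\le E\ell(0)\le2p$, and $Q=(1-p')Q_0+p'ww^T$. For small $p$, the matrix $Q$ has distinct positive eigenvalues, and $(e_1^Tw)(e_2^Tw)>0$ with a suitable choice of signs.

Consider the events that some $s\in[t_k/4,t_k/2)$ has $\ell(s)=\ell_k$. They are independent, and each has probability at least $1-e^{-1/8}$. With probability 1 infinitely many occur. Each gives a run which ends before $t_k$ and has duration at least $\ell_k\gamma(t_k)\ge1$. ∎

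Sanger states his theorem for all vanishing gains with infinite sum, although his proof uses $1/t$. Part (b) shows that the statement in that generality is false, for example when $\gamma(t)=1/\log(t+2)$.

*Proof of the corollary.* By the ergodic theorem and Theorem 3(a), the input with gains $1/(t+1)$ is balanced with probability 1. In particular $|x(t)|^2/(t+1)\to0$. So taking the minimum changes only finitely many gains, and does not affect balance. Theorem 1 and Fubini's theorem give the result. ∎

## 4. TRAINING TIME

Lemma 3 needs $\varepsilon$ only to be small, and it bounds the width of the trapped set at finite times. We can use it to bound the training time, even at constant gain. In this section $S$ and $\varepsilon$ are defined by (5) from the given sequence, without rescaling.

**Theorem 4:** *There are absolute constants $\kappa,K>0$ with the following property. Let $M<N$, $\operatorname{tr}Q\le1$, $\Delta=\min_{i\le M}(\lambda_i-\lambda_{i+1})>0$ and $0<\delta<1$. Fix any training sequence with $\sum\gamma(t)=\infty$, and with $|x(t)|\le1$ and $\varepsilon(t)\le\kappa\Delta^6$ for all $t$. Draw the entries of $C(0)$ independently and uniformly from $[-r,r]$, where $r=(MN)^{-1/2}$. Put*

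$$\tau_*=(K/\Delta)^{M+1}\log\frac N{\delta\Delta}.$$

*With probability at least $1-\delta$ there is $T\in\mathcal T_M$ such that, whenever $\tau(t)\ge\tau_*$,*

$$|C(t)-T|\le K\Big[e^{-\Delta(\tau(t)-\tau_*)/4}+\varepsilon(t)+\sum_{s<t}\gamma(s)\varepsilon(s)e^{-\Delta(\tau(t)-\tau(s))/4}\Big].\tag{11}$$

*Suppose instead that row $i$ is held at zero until the clock first reaches $(i-1)\tau_0$, and receives its random values then, where $\tau_0=K\Delta^{-2}\log(N/(\delta\Delta))$. Then the same conclusion holds with $\tau_*=M\tau_0$.*

The constant in (11) is independent of $M$, so the final errors do not compound from one output to the next. This is due to the following local estimate, in which we take $\rho=2$.

**Lemma 5:** *There is an absolute $\kappa_3>0$ with the following property. For each $i\le M$ and $T\in\mathcal T_i$ there is a norm $|\cdot|_*$, within a factor 2 of $|\cdot|$, such that the first $i$ rows of $Z$ satisfy*

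$$|Z^+-T|_*\le(1-\gamma\Delta/4)\,|Z-T|_*+K\gamma\varepsilon\tag{12}$$

*whenever $|Z-T|_*\le\kappa_3\Delta$ and $\varepsilon\le\kappa_3\Delta$.*

*Proof.* Use an eigenbasis in which $T=[I\ \ 0]$. The derivative $J$ of $f$ at $T$ is given by

$$(JX)_{kj}=\begin{cases}-(\lambda_k-\lambda_j)X_{kj},&j>k,\\-2\lambda_kX_{kk},&j=k,\\-\lambda_k(X_{kj}+X_{jk}),&j<k.\end{cases}$$

The only coupled entries are the pairs $p=X_{jk}$, $q=X_{kj}$ with $j<k\le i$. Put $g=\lambda_j-\lambda_k$, and differentiate along $\dot X=JX$.

If $g\ge\lambda_k$, the form $p^2+q^2$ has derivative

$$-2gp^2-2\lambda_kq^2-2\lambda_kpq\le-gp^2-\lambda_kq^2.$$

If $g<\lambda_k$, put $s=p+q$. The form $p^2+s^2$ has derivative

$$-2gp^2-2\lambda_ks^2-2gps\le-gp^2-\lambda_ks^2.$$

Let $|X|_*^2$ be the sum of the appropriate form for each pair and the squares of all remaining entries. This norm is within a factor 2 of $|X|$. Since $g$ and $\lambda_k$ are at least $\Delta$, we have $2\langle X,JX\rangle_*\le-\Delta|X|_*^2$. For $X=Z-T$, equation (6) and Taylor's formula give

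$$|X^+|_*\le(1-\gamma\Delta/2+K\gamma^2)|X|_*+K\gamma|X|_*^2+K\gamma\varepsilon.$$

This implies (12) when $\kappa_3$ is small. ∎

*Proof of Theorem 4.* Since $M\Delta\le1$ and $|C(0)|\le1$, Lemma 1 gives $\|C(t)\|^2\le2$. All constants are therefore absolute.

Take $\eta=\kappa_4\Delta^5$ with $\kappa_4\le\kappa_2$. Choose $\kappa_4$ so small that both $\eta$ and the distance in Lemma 3(a) are at most $\kappa_3\Delta/2$. Then choose $\kappa$ so small that $\varepsilon\le\eta$ and $4K\varepsilon/\Delta\le\eta/4$, with $K$ as in (12). The neighborhood in Lemma 5 is then invariant. A trajectory which enters it has $|Z-T|\le\eta$ permanently after a further duration $O(W)$.

We construct deterministic times $0=u_0<u_1<\dots<u_M$ with the following property. With probability at least $1-i\delta/M$, the first $i$ rows of $Z$ stay within $\eta$ of one element of $\mathcal T_i$ from time $u_i$ on.

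Condition on the first $i-1$ initial rows, and assume that they have this property. Then (8) holds with $t_0=u_{i-1}$, with constant $T$, and with $F=e_ie_i^T$. Let $t_1$ be the first time with $\tau(t_1)\ge\tau(t_0)+W$. We must show that $z(t_1)$ is unlikely to lie in a thin set.

Let $\Psi$ take the initial value of row $i$, in the cube $U=[-r,r]^N$, to $z(t_1)$. On the ball $|c|^2\le2$, each training step differs from the identity by $O(\gamma)$ in the $C^2$ norm. It is therefore bi-Lipschitz with constant $e^{K\gamma}$, and the logarithm of its Jacobian determinant is $KN\gamma$-Lipschitz. The final correction $c\mapsto z$ has the same properties with $\varepsilon$ in place of $\gamma$. By composition there is a number

$$L=e^{K(\tau(t_1)+1)}$$

such that $\Psi$ is $L$-bi-Lipschitz and $\log\det D\Psi$ is $NL$-Lipschitz on $U$.

Put $\ell=\delta r/(2MNL)$. Let $U'$ be the set of points of $U$ farther than $\ell$ from its boundary. The initial row falls outside $U'$ with probability at most $N\ell/r\le\delta/(2M)$.

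For $c\in U'$, the image of the open ball of radius $\ell$ about $c$ is open, and its boundary is at distance at least $\ell/L$ from $\Psi(c)$. It therefore contains the open ball of radius $\ell/L$ about $\Psi(c)$. By the change of variables formula, the density $p$ of $z(t_1)$ satisfies

$$p(z+se_i)\ge e^{-NL\ell}p(z)\ge p(z)/3\qquad\text{for }z\in\Psi(U'),\ 0\le s<\ell/L.$$

Put $w=\delta\ell/(6ML)$, and let $t_2$ be the first time with $\tau(t_2)-\tau(t_1)\ge8\Delta^{-1}\log(1/w)$. Let $B\subset\Psi(U')$ consist of the values $z(t_1)$ of the trajectories which start in $U'$ and have $|Fz|\le\theta$ on $[t_0,t_2]$. By Lemma 3(b), $B$ meets each line parallel to $e_i$ in a set of diameter at most $w$. Hence

$$\int_Bp(z)\,dz\le\frac{3L}{\ell}\int_0^{\ell/L}\!\!\int_Bp(z+se_i)\,dz\,ds\le\frac{3Lw}{\ell}=\frac\delta{2M}.$$

So with conditional probability at least $1-\delta/M$, we have $|Fz|>\theta$ at some time in $[t_0,t_2]$. Lemmas 3(a) and 5 then supply a time $u_i$ with $\tau(u_i)\le\tau(t_2)+O(W)$. Therefore

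$$\tau(u_i)\le\frac K\Delta\left(\tau(u_{i-1})+W+\log\frac N\delta\right).$$

Since $W=O(\Delta^{-1}\log(2/\Delta))$, iteration gives $\tau(u_M)\le\tau_*$. Iterating (12) from $u_M$, and using $|C-Z|=O(\varepsilon)$, gives (11).

When the rows start in turn, let $u_{i-1}$ be the starting time of row $i$. For $i\ge2$, on the event considered, the earlier rows then have operator norm $1+O(\eta)$, and the new row has squared length at most $1/2$. So Lemma 1 still applies to the first $i$ rows with $\rho=2$. The map $\Psi$ now begins at $u_{i-1}$, and we may take $L=e^{K(W+2)}$. Row $i$ settles within a duration $K\Delta^{-1}(W+\log(N/\delta))$. This is less than $\tau_0-1$ when the constant in $\tau_0$ is large, so each row settles before the next one starts. ∎

## 5. RELATED ALGORITHMS AND RESULTS

### 5.1. Hebbian Rules

For one output, (1) is the rule of Oja (1982). Duflo (1997) proves its convergence for bounded independent inputs and square-summable gains. Chou and Wang (2020) obtain nearly optimal finite-sample rates for independent inputs on the unit sphere. They also show that gains of order $1/\log t$ can maintain a prescribed accuracy, and they ask for rates for rules with several outputs, including GHA. Theorem 3(b) shows that gains of that order do not in general give convergence. Theorem 4 gives a rate for several outputs.

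For GHA itself, Hornik and Kuan (1992) study the stability of equilibria of the averaged differential equation. Lv, Yi, and Tan (2007) study the averaged discrete recursion with adaptive gains. Theorem 1 concerns the recursion driven by the samples themselves. The induction over rows is Sanger's idea.

### 5.2. Normalized Algorithms

When the weights are orthonormalized after each step, the iterates are determined by a product of matrices which does not depend on the initial weights. This leads to nearly optimal rates for independent data (Allen-Zhu & Li, 2017; Huang, Niles-Weed, & Ward, 2021), and for one component of reversible Markov data (Kumar & Sarkar, 2023). Monnez and Skiredj (2021) prove convergence of such processes when the conditional expectations of the observed matrices converge. These results do not cover (1), which has no such product form. Their rates depend on the eigenvalue gap much more favorably than Theorem 4, for which we claim no statistical optimality.

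### 5.3. Stochastic Approximation

Pemantle (1990) and Brandière and Duflo (1996) exclude unstable equilibria by requiring noise in the unstable directions. Avoidance from almost every starting point is established for deterministic optimization methods by Lee et al. (2019), and for nonautonomous iterations near a common fixed point by Muşat and Boumal (2026).

The closest work is that of Qiu, Ma, Milzarek, and Zhang (2026). They also argue path by path that only a null set of initial states stays near an unstable zero, and they verify their conditions for martingale-type sampling and for sampling without replacement. For GHA, the present argument needs only balance. It also yields boundedness, convergence to the correct set, and a finite-time bound.

Several of our tools are borrowed. The corrected weights are an instance of the perturbed state method (Kushner & Yin, 2003), and Lemma 3(b) is an invariant cone argument of the classical kind. Wang, Chong, and Kulkarni (1996) show that the Kushner–Clark condition is necessary as well as sufficient for a class of recursions with a single stable root. The sufficiency arguments in Theorem 3 are standard (see Benaïm, 1999, for gains $o(1/\log t)$). The counterexamples adapt known failures of short moving averages (Akcoglu & del Junco, 1975; Erdős & Rényi, 1970).

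## 6. EXAMPLES

In both examples we assume that $|x|\le1$ and $\Delta>0$, and that the weights are drawn as in Theorem 4, independently of the input. We use gains with $\gamma\le1$ and $0\le1/\gamma^+-1/\gamma\le1$. Then

$$S(t)=\sum_{s<t}w_s\left(x(s)x(s)^T-Q\right),\qquad w_s=\gamma(s)\prod_{s<j<t}(1-\gamma(j)).$$

The weights $w_s$ are nondecreasing in $s$, are at most $2\gamma(t)$, and have sum at most 1.

### 6.1. Scanning an Image

Suppose that $n$ image blocks, with correlation matrix $Q$, are each presented once per pass. The order is arbitrary and may change between passes. The partial sums of $xx^T-Q$ vanish at the end of each pass, so their norms are at most $2n$. Summation by parts gives $\varepsilon\le9n\gamma$.

Theorem 4 therefore applies to any constant gain $\gamma\le\kappa\Delta^6/(9n)$. Letting $\delta\to0$, we find that with probability 1 the weights eventually remain within $O(n\gamma/\Delta)$ of the ordered eigenvectors. This covers repeated scanning of the kind used in Sanger's coding experiment, though only at a sufficiently small gain.

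If instead $\gamma(t)=8/(\Delta(t+b))$, with $b$ large enough that $9n\gamma(0)\le\kappa\Delta^6$, then the exponential in the sum in (11) is at most $((s+b)/(t+b))^2$. With probability 1 the error is eventually $O(n/(\Delta^2t))$.

### 6.2. Inputs with Fading Memory

Suppose that for some $m\ge1$ and all $t$, with probability 1,

$$\sum_{k\ge0}\left|E\left[x(t+k)x(t+k)^T-Q\ \middle|\ x(0),\dots,x(t-1)\right]\right|\le m.$$

This holds for functions of a finite irreducible aperiodic Markov chain, reversible or not. Let $Y(t)$ be the same sum without the norms. Then $xx^T-Q+Y^+-Y$ is a martingale difference of norm at most $4m$. Summation by parts bounds the contribution of $Y-Y^+$ to $S(t)$ by $4m\gamma(t)$.

A Hilbert space martingale which starts at zero and has increments bounded by $b_s$ exceeds $a$ in norm with probability at most $2\exp(-a^2/(2\sum b_s^2))$ (Pinelis, 1994). Here $\sum w_s^2\le2\gamma(t)$. A union bound shows that, with probability at least $1-\delta$, for all $t$,

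$$\varepsilon(t)=O\Big(m\sqrt{\gamma(t)\log((t+2)/\delta)}\Big).$$

Take $\gamma(t)=8/(\Delta(t+b))$, with $b$ large in terms of $m$, $\Delta$ and $\delta$. Then Theorem 4 applies on this event. With probability at least $1-2\delta$, the error for large $t$ is $O(m\Delta^{-3/2}\sqrt{\log(t/\delta)/t})$.

## CONCLUSION

GHA does not need random input in order to find the eigenvectors. If the training sequence is balanced and $\lambda_M>0$, then for almost every initial matrix the weights approach the correct set whenever they stay bounded, and explicit bounds on the gains and initial weights keep them bounded. Theorems 2 and 3 show in what sense the conditions on the input and on the decay of the gains cannot be weakened.

Two limitations remain. For repeated eigenvalues we have shown approach to the set of solutions, and not convergence to one of them. When all outputs start together, our bound on the training time is exponential in their number. We do not know whether the linear dependence obtained by starting them in turn also holds in that case.
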